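# Testing Reweighted Probabilistic Circuits at Every Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean circuit and a weight for each literal define a distribution on the satisfying assignments of the circuit. Pote and Meel showed that approximate counting and sampling suffice to test whether two such probabilistic circuits (PCs) are close in total variation distance. Their test becomes exponentially expensive when the distances of interest are exponentially small. We ask whether this cost can be avoided when the PCs share a circuit and differ only in their weights.

We show that it can be avoided for every DNNF, with no assumption of determinism or structure: the distance admits an FPRAS. The main tool is an FPRAS for counting the models of a DNNF under a knapsack constraint. For every class of circuits with an exact weighted counter, we give a deterministic approximation scheme that uses the counter as a black box. In contrast, we exhibit a class with an approximate counter, a sampler and an equivalence test for which the problem is NP-hard. We also settle five open entries of Pote and Meel's complexity table.

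## 1 Introduction

A compiled circuit is often kept while its weights change. The weights may be retrained, rounded or updated with new data, and one then wants to know how far the distribution has moved. Small distances matter here. A model that is sampled $N$ times can accumulate $N$ times the error of one sample, and a safety guarantee may concern an event of tiny probability.

Pote and Meel [1] give two tests for PCs. The first, adapted from Darwiche and Huang [2], decides whether two weighted d-DNNFs are at total variation (TV) distance zero. The second, $\mathsf{Teq}$, separates distance at most $\varepsilon$ from distance at least $\eta$ using $O((\eta-\varepsilon)^{-2})$ samples. Neither separates $2^{-n}$ from $2\cdot 2^{-n}$ in polynomial time. For two different DNNFs no test can do this at all scales unless NP = RP, since equivalence is already coNP-hard.

That hardness comes from comparing two supports. The real-world benchmarks of [1] are built differently: they keep the circuit and perturb a single weight, in which case the distance has a closed form. This suggests a question: *If two PCs share their circuit, and all the weights may differ, can closeness be tested at a cost that does not grow as the distance shrinks?*

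There are two obstacles. First, changes to different weights can cancel on almost all satisfying assignments, so the distance may be carried by a set that sampling never finds. Second, the normalizing constants of a DNNF are #P-hard to compute, and the error in an estimate of them can be exponentially larger than the distance.

We answer the question in three parts.

1. **For every DNNF, the answer is yes** (Theorem 1). Our algorithm $\mathsf{Rel}$ estimates the distance to relative error $\xi$ in time polynomial in the input length and $1/\xi$. It rests on a common generalization of approximate counting for DNNFs and for knapsack (Theorem 2). It also handles the KL, Hellinger and $\chi^2$ divergences.
2. **An exact counter always suffices** (Theorem 3). The reduction is deterministic and never inspects the circuit.
3. **The queries used by $\mathsf{Teq}$ do not suffice** (Theorem 4). There is a class that supports approximate counting, sampling and equivalence testing under all weights, but for which estimating the distance to relative error is NP-hard.

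Conversely, a test yields an approximate counter whenever one satisfying assignment can be found. Under standard assumptions, the problem therefore lies strictly between approximate and exact counting.

Section 2 fixes notation and reviews earlier work. Section 3 presents $\mathsf{Rel}$ and its analysis, and Section 4 treats exact counters. Section 5 gives the resulting classification, and Section 6 lists open problems. The remaining proofs are in Appendix A.

## 2 Background

Let $\varphi$ be a circuit over a set $X$ of $n\ge1$ variables, with size $|\varphi|$ and set of satisfying assignments (models) $R_\varphi$. The *scope* $X_v$ of a gate $v$ is the set of variables below it.

A circuit in negation normal form (NNF) is a DNNF if the children of each $\wedge$-gate have disjoint scopes. It is a d-DNNF if, in addition, the children of each $\vee$-gate are mutually exclusive. It is *smooth* if the children of each $\vee$-gate have equal scopes. DNFs and structured DNNFs (SDNNFs) are special cases of DNNFs. A formula is in PI if it is the conjunction of all its prime implicates. See [3] for details.

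### 2.1 Probability distributions

A weight function gives each variable a rational $\mathtt w(x)\in(0,1)$. We put $\mathtt w(\neg x)=1-\mathtt w(x)$ and call $\mathtt w(\ell)/\mathtt w(\neg\ell)$ the *odds* of the literal $\ell$. The weight of an assignment, possibly partial, is the product of the weights of its literals. The weight of a set of assignments is the sum of their weights, and $\mathtt w(\varphi)=\mathtt w(R_\varphi)$.

For satisfiable $\varphi$, the distribution $P(\varphi,\mathtt w)$ gives probability $\mathtt w(\sigma)/\mathtt w(\varphi)$ to each $\sigma\in R_\varphi$. Unless stated otherwise,
$$P_i=P(\varphi,\mathtt w_i),\qquad Z_i=\mathtt w_i(\varphi),\qquad d=d_{TV}(P_1,P_2).$$
We write $b$ for the total bit length of the weights. Every assignment has weight at least $2^{-b}$.

**Definition 1.** A *closeness test* receives $\varphi,\mathtt w_1,\mathtt w_2$, rationals $0\le\varepsilon<\eta\le1$ in binary, and $\delta>0$. With probability at least $1-\delta$, it accepts if $d\le\varepsilon$ and rejects if $d\ge\eta$. The test is *additive* if its running time is polynomial in the input length, $\log(1/\delta)$ and $1/(\eta-\varepsilon)$. It is *relative* if the last quantity can be replaced by $\eta/(\eta-\varepsilon)$.

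We call $\hat d$ a *$\xi$-estimate* of $d$ if $(1-\xi)d\le\hat d\le d/(1-\xi)$. A relative test is obtained by taking $\xi=(\eta-\varepsilon)/(4\eta)$ and accepting when $\hat d\le(\varepsilon+\eta)/2$.

We use the following theorem, which extends a result of Arenas et al. [5] for SDNNFs.

**Fact 1** (Meel and de Colnet [4]). *Given a DNNF $\varphi$ and $\alpha,\beta\in(0,1)$, one can approximate $|R_\varphi|$ within a factor $1+\alpha$, with probability at least $1-\beta$, in time $\mathrm{poly}(|\varphi|,1/\alpha,\log(1/\beta))$.*

Chain formulas [6] extend this to weights, as in [1]. Let $\varphi$ be smooth and $\mathtt w(x)=p_x/q_x$. Give each variable a fresh block $y_x$ of $\lceil\log_2q_x\rceil$ bits. Replace the leaves $x$ and $\neg x$ by $x\wedge[y_x<p_x]$ and $\neg x\wedge[y_x<q_x-p_x]$. The comparisons have linear-size ordered decision diagrams (OBDDs), so the result is a polynomial-size DNNF with $\mathtt w(\varphi)\prod_xq_x$ models. We denote the resulting weighted counter by $\mathsf{Awct}(\alpha,\beta,\varphi,\mathtt w)$.

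### 2.2 Related work

**Relative approximation of TV distance:** When $\varphi$ is valid, $P_1$ and $P_2$ are product distributions. Bhattacharyya et al. [7] proved that their distance is #P-hard to compute and reduced special cases to knapsack counting. Feng, Guo, Jerrum and Wang [8] gave an FPRAS. Feng, Liu and Liu [9] gave a deterministic scheme by compressing the distribution of the likelihood ratio, and we work with the same ratio. There are also reductions to inference for Bayesian networks on a common graph [10], and to counting and sampling for certain spin systems [11].

The most general results we know concern mixtures of products [12, 13, 14] and sum-product circuits with a common v-tree [13]. A sum gate counts an assignment once for each derivation, whereas an $\vee$-gate counts it once in total. These results therefore apply to our model when the circuit is deterministic and structured. They do not cover a reweighted DNF.

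**Counting under a knapsack constraint:** Keeping only those thresholds at which a count grows by a fixed factor is the idea behind the approximation schemes for knapsack [15] and for short paths in a DAG [16]. We borrow it. Their analyses use the fact that alternatives are disjoint, which fails in a DNNF. Lemma 2 supplies the missing argument. The constraint cannot simply be compiled into the circuit, because one linear inequality can require DNNFs of size $2^{\Omega(\sqrt n)}$ [17].

**Fourier representations:** Section 4 starts from the classical Fourier representation of $\min(p,q)$, used for example by Vedaldi and Zisserman [18] to approximate kernels. We discretize it with a relative guarantee and evaluate it with a counter.

## 3 $\mathsf{Rel}$: a relative closeness test for DNNFs

A *score* assigns a positive rational $\rho(\ell)$ to each literal, and the product $\rho(\sigma)$ of these numbers to each assignment. $\mathsf{Rel}$ uses a subroutine $\mathsf{Tail}$, which approximates the whole function
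$$N(t)=\mathtt w\{\sigma\in R_\varphi:\rho(\sigma)\le t\}$$
by an explicit step function.

**The algorithm.** $\mathsf{Rel}$ takes the score $\rho=\mathtt w_2/\mathtt w_1$ and approximates both of its tails. Integrating them gives one nondecreasing and one nonincreasing curve. The distance is read off from the height at which the curves cross. The exact curves cross at $Z_2/Z_1$, but the algorithm needs no separate estimate of this point.

---
**Algorithm 1** $\mathsf{Rel}(\varphi,\mathtt w_1,\mathtt w_2,\xi,\delta)$

1. $\rho(\ell)\gets\mathtt w_2(\ell)/\mathtt w_1(\ell)$ for every literal $\ell$
2. $L\gets\mathsf{Tail}(\varphi,\mathtt w_1,\rho,\xi,\delta/2)$
3. $L'\gets\mathsf{Tail}(\varphi,\mathtt w_1,1/\rho,\xi,\delta/2)$
4. $\hat F(c)\gets\int_0^cL(t)\,dt$ and $\hat G(c)\gets\int_c^\infty L'(1/t)\,dt$
5. **Return** $\max_{c\ge0}\min\{\hat F(c),\hat G(c)\}\,/\,\hat G(0)$

---

**Theorem 1.** *Let $\varphi$ be a satisfiable DNNF and $\xi,\delta\in(0,1)$. With probability at least $1-\delta$, $\mathsf{Rel}$ returns a $\xi$-estimate of $d_{TV}(P(\varphi,\mathtt w_1),P(\varphi,\mathtt w_2))$. Its running time is polynomial in $|\varphi|$, $b$, $1/\xi$ and $\log(1/\delta)$.*

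The subroutine has the following guarantee.

**Theorem 2.** *Given a satisfiable DNNF $\varphi$, a weight function $\mathtt w$, a score $\rho$ and $\xi,\delta\in(0,1)$, $\mathsf{Tail}$ returns a step function $L$. With probability at least $1-\delta$,*
$$(1-\xi)N(t)\le L(t)\le N(t)\qquad\text{for all }t.$$
*The running time is polynomial in the input length, $1/\xi$ and $\log(1/\delta)$. The same holds for additive scores $\rho(\sigma)=\sum_{\ell\in\sigma}\rho(\ell)$ with integer coefficients written in binary.*

The additive version is an FPRAS for counting the models of a DNNF that satisfy one linear inequality. It does not extend to two inequalities unless NP = RP, since these express Subset Sum.

**The subroutine.** By standard polynomial-time transformations, we may assume that $\varphi$ is smooth, has no constants, has fan-in two, and has scope $X$ at the root. Every scope is then nonempty. Number the gates $v_1,\dots,v_s$, including the leaves, so that children precede parents and $v_s$ is the root.

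For each gate $v$, $\mathsf{Tail}$ forms a set $C_v$ of candidate thresholds and keeps a subset $T_v$. It builds a circuit $D_{v,t}$ for each $t\in C_v$ as follows.

- If $v$ is a literal $\ell$, then $C_v=\{\rho(\ell)\}$ and $D_{v,\rho(\ell)}=\ell$.
- If $v=u\wedge u'$, then $C_v=\{pq:p\in T_u,\ q\in T_{u'}\}$ and
$$D_{v,t}=\bigvee_{p\in T_u,\ q\in T_{u'},\ pq\le t}D_{u,p}\wedge D_{u',q}.$$
- If $v=u\vee u'$, then $C_v=T_u\cup T_{u'}$ and
$$D_{v,t}=\bigvee_{p\in T_u,\ p\le t}D_{u,p}\ \vee\bigvee_{q\in T_{u'},\ q\le t}D_{u',q}.$$

Subcircuits are shared. By induction, each $D_{v,t}$ is a satisfiable smooth DNNF with scope $X_v$, so its weight lies in $[2^{-b},1]$.

---
**Algorithm 2** $\mathsf{Tail}(\varphi,\mathtt w,\rho,\xi,\delta)$

1. $\alpha\gets\xi/(3s+2)$ and $K\gets\lceil b/\alpha\rceil+2$
2. **For** $v=v_1,\dots,v_s$:
   - Build $C_v$ and the circuits $D_{v,t}$.
   - For each $t\in C_v$, let $M_v(t)$ be $\mathsf{Awct}(\alpha,\delta/(sK^2),D_{v,t},\mathtt w)$, clipped to $[2^{-b},1]$.
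   - Scan $C_v$ in increasing order. Put $t$ in $T_v$ if it is the first or last candidate, or if $M_v(t)>(1+\alpha)M_v(t')$, where $t'$ is the threshold most recently kept.
3. **Return** $L(t)=(1+\alpha)^{-1}\max\{M_{v_s}(t'):t'\in T_{v_s},\ t'\le t\}$, with $\max\emptyset=0$

---

### 3.1 Proving the correctness of $\mathsf{Rel}$

We first bound the cost of $\mathsf{Tail}$. The estimates lie in $[2^{-b},1]$ and $\log_2(1+\alpha)\ge\alpha$. Hence $|T_v|\le K$ and $|C_v|\le K^2$. There are at most $sK^2$ calls to $\mathsf{Awct}$, each on a circuit of size $O(sK^3)$. By induction, every threshold at $v$ is the score of some assignment to $X_v$, so it has polynomial bit length. The running time is therefore polynomial.

Let $\mathtt{Good}$ be the event that every $M_v(t)$ is within a factor $1+\alpha$ of $\mathtt w(D_{v,t})$. Each call uses fresh randomness, so a union bound gives $\Pr[\mathtt{Good}]\ge1-\delta$.

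To describe what the circuits compute, define functions $g_v,f_v:\{0,1\}^{X_v}\to(0,\infty]$. At a literal $\ell$, let $g_v$ be $\rho(\ell)$ if $\ell$ holds and $\infty$ otherwise. At the other gates let
$$g_{u\wedge u'}=f_u\cdot f_{u'},\qquad g_{u\vee u'}=\min\{f_u,f_{u'}\}.\tag{1}$$
Let $f_v$ be $g_v$ rounded up to the nearest element of $T_v\cup\{\infty\}$.

By induction, the finite values of $g_v$ lie in $C_v$, and $D_{v,t}$ accepts exactly the set $\{g_v\le t\}$. For $t\in T_v$, this set is also $\{f_v\le t\}$.

The first lemma says that one rounding loses little. Put $\gamma=1-(1+\alpha)^{-3}$.

**Lemma 1.** *Assume $\mathtt{Good}$. For every gate $v$ and every real $t$,*
$$\mathtt w\{g_v\le t<f_v\}\le\gamma\cdot\mathtt w\{g_v\le t\}.$$

*Proof.* If no candidate is at most $t$, both sets are empty. Otherwise let $c$ be the largest such candidate, and let $c'\le c$ be the largest such candidate that was kept. Then $\{g_v\le t\}$ and $\{f_v\le t\}$ are the model sets of $D_{v,c}$ and $D_{v,c'}$. The scan ensures $M_v(c)\le(1+\alpha)M_v(c')$. Under $\mathtt{Good}$, this gives $\mathtt w(D_{v,c'})\ge(1+\alpha)^{-3}\mathtt w(D_{v,c})$. ∎

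A direct induction up the circuit would now be too weak. Two overlapping sets may each lose a fraction $\gamma$ of their weight while their union loses nearly $2\gamma$, and such a bound doubles at every $\vee$-gate. We instead measure the effect of each rounding at the root.

**Lemma 2.** *Assume $\mathtt{Good}$. For every real $t$,*
$$(1-\gamma)^sN(t)\le\mathtt w\{f_{v_s}\le t\}\le N(t).$$

*Proof.* For $0\le j\le s$, evaluate the circuit by the rules (1), but round only at the gates $v_1,\dots,v_j$. Let $h^j_u$ be the function obtained at gate $u$, and put $N_j=\mathtt w\{h^j_{v_s}\le t\}$.

By smoothness and decomposability, $h^0_{v_s}$ equals $\rho$ on $R_\varphi$ and $\infty$ elsewhere. Thus $N_0=N(t)$. Also $h^s_{v_s}=f_{v_s}$. Rounding up can only increase values, so $N_j\le N_{j-1}$. It remains to show that $N_{j-1}-N_j\le\gamma N_{j-1}$.

Fix $j$ and write $v=v_j$. All gates below $v$ precede it, so $h^{j-1}_v=g_v$ and $h^j_v=f_v$. At a gate that is neither $v$ nor an ancestor of $v$, the two evaluations agree.

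Now let $u$ be $v$ or an ancestor of $v$. Write an assignment to $X_u$ as $(\pi,\tau)$, where $\pi$ assigns $X_v$. We claim that there are functions $A_u,B_u$ with values in $(0,\infty]$ such that
$$h^k_u(\pi,\tau)=\min\{A_u(\pi,\tau),\ B_u(\tau)\,h^k_v(\pi)\}\qquad\text{for both }k\in\{j-1,j\}.\tag{2}$$
The point is that $B_u$ does not depend on $\pi$. We argue by induction, noting that neither evaluation rounds at a proper ancestor of $v$.

- For $u=v$, take $A_u=\infty$ and $B_u=1$.
- Let $u$ be an $\wedge$-gate. Since $X_v\ne\emptyset$, exactly one child is $v$ or an ancestor of $v$. The function at the other child is the same in both evaluations and does not involve $X_v$. Multiply the functions $A$ and $B$ of the first child by it.
- Let $u$ be an $\vee$-gate. Both children have scope $X_u$. A child that is neither $v$ nor an ancestor of $v$ satisfies (2) with $B=\infty$. Take the minimum of the two functions $A$, and the minimum of the two functions $B$.

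Apply (2) at the root and drop the subscripts on $A$ and $B$. An assignment counted by $N_{j-1}$ but not by $N_j$ has $A(\pi,\tau)>t$. It therefore satisfies
$$B(\tau)\,g_v(\pi)\le t<B(\tau)\,f_v(\pi).$$
Weights multiply over $\pi$ and $\tau$. Applying Lemma 1 at the threshold $t/B(\tau)$, for each $\tau$ with $B(\tau)<\infty$, gives
$$N_{j-1}-N_j\le\gamma\sum_\tau\mathtt w(\tau)\,\mathtt w\{\pi:B(\tau)\,g_v(\pi)\le t\}\le\gamma N_{j-1}.$$
The last step holds because the sum counts each assignment at most once, and by (2) each assignment it counts is also counted by $N_{j-1}$. ∎

*Proof of Theorem 2.* Under $\mathtt{Good}$, the output $L(t)$ lies between $(1+\alpha)^{-2}\mathtt w\{f_{v_s}\le t\}$ and $\mathtt w\{f_{v_s}\le t\}$. By Lemma 2,
$$N(t)\ge L(t)\ge(1+\alpha)^{-(3s+2)}N(t)\ge e^{-\xi}N(t)\ge(1-\xi)N(t).$$
For additive scores, replace products and quotients of scores by sums and differences, and the neutral score $1$ by $0$. The argument is otherwise unchanged. ∎

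We next express the distance through the tails. Let $\rho=\mathtt w_2/\mathtt w_1$ and $z_+=\max\{z,0\}$. With sums and sets ranging over $R_\varphi$, define
$$F(c)=\sum_\sigma\mathtt w_1(\sigma)\,(c-\rho(\sigma))_+=\int_0^c\mathtt w_1\{\rho\le t\}\,dt,$$
$$G(c)=\sum_\sigma\mathtt w_1(\sigma)\,(\rho(\sigma)-c)_+=\int_c^\infty\mathtt w_1\{\rho\ge t\}\,dt.$$
Let $E(c)=\min\{F(c),G(c)\}$ and $c^*=Z_2/Z_1$.

**Lemma 3.** *We have $E=F$ on $[0,c^*]$ and $E=G$ on $[c^*,\infty)$. Moreover, $d=\max_cE(c)/G(0)$.*

*Proof.* The first claim follows from $F(c)-G(c)=cZ_1-Z_2$. Since $F$ is nondecreasing and $G$ is nonincreasing, $E$ is largest at $c^*$. Its value there is
$$\sum_\sigma\big(c^*\mathtt w_1(\sigma)-\mathtt w_2(\sigma)\big)_+=Z_2\sum_\sigma\big(P_1(\sigma)-P_2(\sigma)\big)_+=Z_2\,d.$$
Finally, $G(0)=Z_2$. ∎

*Proof of Theorem 1.* With probability at least $1-\delta$, both calls to $\mathsf{Tail}$ succeed. Integrating their guarantees gives $(1-\xi)F\le\hat F\le F$ and $(1-\xi)G\le\hat G\le G$. The numerator and denominator on line 5 thus each lie between $1-\xi$ and $1$ times their exact counterparts. By Lemma 3, the output is a $\xi$-estimate of $d$.

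The functions $\hat F$ and $\hat G$ are piecewise linear, with polynomially many pieces and rational data of polynomial length. Line 5 can therefore be evaluated exactly in polynomial time. ∎

**Using $\mathsf{Rel}$ for other divergences.** The same two calls to $\mathsf{Tail}$ give the following, which we prove in Appendix A.1.

**Corollary 1.** *For two weightings of a DNNF, the squared Hellinger distance and the KL and $\chi^2$ divergences each admit an FPRAS.*

## 4 A deterministic test from an exact counter

We now drop all assumptions on the form of the circuit and assume an exact weighted counter. The argument also allows two different circuits, provided that their conjunction can be counted. In this section, $P_i=P(\varphi_i,\mathtt w_i)$ and $Z_i=\mathtt w_i(\varphi_i)$.

**The algorithm.** Let $R=R_{\varphi_1\wedge\varphi_2}$. For $\sigma\in R$, put $y_\sigma=\ln(P_1(\sigma)/P_2(\sigma))$, and define
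$$H(t)=\sum_{\sigma\in R}\sqrt{P_1(\sigma)P_2(\sigma)}\,\cos(ty_\sigma).$$
Given $\xi\in(0,1/2]$, set
$$\theta=\frac{\xi}{6(b+2)},\qquad t_j=\frac\theta b(1+\theta^2)^j,\qquad\kappa(t)=\frac4{\pi(1+4t^2)},\qquad c_j=\int_{t_j}^{t_{j+1}}\kappa(t)\,dt.$$
Let $J$ be the least index with $t_J\ge2^b/\theta$. It is polynomial in $b$ and $1/\xi$. The algorithm evaluates
$$\tilde d=1-H(0)+\sum_{j=0}^{J-1}c_j\,\big(H(0)-H(t_j)\big).\tag{3}$$

**Theorem 3.** *Given exact weighted counters for $\varphi_1$, $\varphi_2$ and $\varphi_1\wedge\varphi_2$, one can compute a $\xi$-estimate of $d_{TV}(P_1,P_2)$ deterministically. The time and the number of counter calls are polynomial in $b$ and $1/\xi$. All calls use rational weights in $(0,1)$.*

We need a quadrature bound, proved in Appendix A.2.

**Lemma 4.** *If $y=0$ or $2^{-b}\le|y|\le b$, then*
$$\Big|\sum_{j<J}c_j(1-\cos t_jy)-(1-e^{-|y|/2})\Big|\le\frac\xi2\,(1-e^{-|y|/2}).$$

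*Proof of Theorem 3.* **Accuracy.** Clearing denominators shows that every value of $P_i$ is a multiple of $1/m_i$, for integers with $m_1m_2\le2^b$. A nonzero difference $|P_1(\sigma)-P_2(\sigma)|$ is therefore at least $2^{-b}$. It follows that every $y_\sigma$ meets the hypothesis of Lemma 4, and that $d=0$ or $d\ge2^{-b}$.

Since $d=1-\sum_\sigma\min\{P_1(\sigma),P_2(\sigma)\}$ and $\min\{p,q\}=\sqrt{pq}\,e^{-|\ln(p/q)|/2}$, we have
$$d=\big(1-H(0)\big)+\sum_{\sigma\in R}\sqrt{P_1(\sigma)P_2(\sigma)}\,\big(1-e^{-|y_\sigma|/2}\big).$$
Every term is nonnegative, the first by Cauchy–Schwarz. Applying Lemma 4 to each summand gives $|\tilde d-d|\le\xi d/2$.

**Evaluating $H$.** Let $W(u)=\sum_{\sigma\in R}\prod_{\ell\in\sigma}u_\ell$, a polynomial of degree at most $n$ with one variable per literal. Then
$$H(t)=\operatorname{Re}\big[Z_1^{-1/2-it}Z_2^{-1/2+it}\,W(u)\big],\qquad u_\ell=\mathtt w_1(\ell)^{1/2+it}\,\mathtt w_2(\ell)^{1/2-it}.$$
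At a positive rational point, $W$ is computed by one counter call after normalizing each pair $u_x,u_{\neg x}$.

Now consider a complex point $p+iq$, where $p$ and $q$ are rational vectors with entries in $[-2,2]$. The polynomial
$$(z,z')\mapsto W\big(\mathbf 1+z(p-\mathbf 1)+z'q\big)$$
has degree at most $n$. Its argument is positive on the grid $z,z'\in\{k/(10n):0\le k\le n\}$. We recover it by interpolation from $(n+1)^2$ counter calls and evaluate it at $(1,i)$, obtaining $W(p+iq)$ exactly.

**Precision.** We have $|u_\ell|\le1$. Moving each $u_\ell$ by at most $2^{-k}$ changes $W$ by at most $n4^n2^{-k}$. The prefactor in $H$ has modulus at most $2^b$, each $t_j$ is at most $2^{b+1}/\theta$, and $\sum_jc_j\le1$. Polynomially many bits therefore suffice to evaluate (3) to absolute error $\xi2^{-b}/4$.

Return $0$ if the computed value is below $2^{-b-1}$, which happens exactly when $d=0$. Otherwise return the computed value. The error is at most $\xi d$. ∎

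The theorem covers two weightings of one d-DNNF, and any two d-DNNFs of which one entails the other. It also covers families that are counted by determinants. Examples are two edge weightings of the spanning trees of a graph, and two edge weightings of the perfect matchings of a planar graph [19].

## 5 The complexity of testing with a shared circuit

Table 1 summarizes the picture. The class $\mathcal G$ is defined in Section 5.2.

| Shared circuit | Equivalence | Additive test | Relative test |
|---|---|---|---|
| Any class with an exact counter, e.g. d-DNNF | deterministic | deterministic | deterministic |
| DNNF, including SDNNF and DNF | deterministic | randomized | randomized |
| $\mathcal G$ | deterministic | randomized | hard |
| PI | open | hard | hard |

*Table 1. "Deterministic" and "randomized" denote polynomial-time tests. "Hard" means that no such test exists unless NP = RP.*

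### 5.1 Upper bounds

The first row follows from Theorem 3, and the closeness entries of the second row follow from Theorem 1. Two weightings are equivalent exactly when $\mathtt w_2/\mathtt w_1$ is constant on $R_\varphi$. For a smooth DNNF, the minimum and maximum of this ratio are found by one bottom-up pass each.

The next proposition shows that approximate counting is necessary. Its proof, like the remaining proofs of this section that are not given here, is in Appendix A.3.

**Proposition 1.** *Suppose that a class has an additive test for shared circuits, and that one model of each circuit can be found in polynomial time. Then weighted counting for the class admits an FPRAS.*

### 5.2 Hardness

Let $|\sigma|$ be the number of ones in $\sigma$. The class $\mathcal G$ consists of the circuits
$$\varphi=[\,|\sigma|\ge k-1\,]\wedge\big([\,|\sigma|\ne k\,]\vee\psi\big),$$
where $\psi$ is a CNF and $1\le k\le n-2$. These are NNF circuits of polynomial size.

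**Theorem 4.** *The class $\mathcal G$ has a polynomial-time approximate counter and sampler for all weights, and a polynomial-time equivalence test for shared circuits. Nevertheless, given $\varphi\in\mathcal G$, two weight functions and $\varepsilon>0$, it is NP-hard to distinguish $d\le\varepsilon$ from $d\ge2^n\varepsilon$.*

*Proof.* **Counting and sampling.** Let $\sigma^*$ set to one the $k$ variables with the largest odds. Let $S$ be the set $\{|\sigma|\ge k-1\}$, with $\sigma^*$ removed if it falsifies $\psi$. Then $R_\varphi\subseteq S$. The set $S$ has an OBDD of size $O(n^2)$, so we can compute its weight and sample from it.

Take any $\sigma\in S\setminus R_\varphi$. It has $|\sigma|=k$ and differs from $\sigma^*$. Choose a variable $x$ that is one only in $\sigma$, and a variable $x'$ that is one only in $\sigma^*$. The odds of $x'$ are at least those of $x$. If the odds of $x$ are at most one, flip $x$ in $\sigma$. Otherwise flip $x'$.

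In both cases we obtain a model of $\varphi$ that weighs at least as much as $\sigma$. Each model is obtained from at most $n$ assignments, so $\mathtt w(S)\le(n+1)\mathtt w(\varphi)$. Rejection sampling from $S$ thus gives a sampler, and estimating its acceptance probability gives an FPRAS.

**Equivalence.** The all-ones assignment and its $n$ neighbours are models. Their probabilities determine all the odds, so $d=0$ exactly when $\mathtt w_1=\mathtt w_2$.

**Hardness.** Let $\psi_0(x)$ be a CNF on $k\ge2$ variables. Put $n=2k$ and $\psi=\psi_0(x)\wedge\bigwedge_i(x_i'\leftrightarrow\neg x_i)$, so that every model of $\psi$ has $k$ ones. Let $\lambda=2^{-3n-3}$ and $\varepsilon=2^{n+2}\lambda^2$. Give every variable odds $\lambda$ in $\mathtt w_1$ and odds $2\lambda$ in $\mathtt w_2$.

Conditioned on $|\sigma|=k-1$, both distributions are uniform on the same $m=\binom n{k-1}$ assignments. If $\psi_0$ is unsatisfiable, every other model has at least $k+1$ ones. Each distribution then puts mass at most $2^n(2\lambda)^2=\varepsilon$ on those models, so $d\le\varepsilon$.

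If $\psi$ has a model $\sigma$, then
$$d\ge P_2(\sigma)-P_1(\sigma)\ge\frac{2\lambda}{m+2^{n+1}\lambda}-\frac\lambda m\ge\frac\lambda{2m}\ge2^{-n-1}\lambda=2^n\varepsilon.\qquad∎$$

The additive test for $\mathcal G$ in Table 1 is $\mathsf{Teq}$. For prime implicates, even additive testing is hard.

**Proposition 2.** *For any constants $0<\varepsilon<\eta<1$, distinguishing $d\le\varepsilon$ from $d\ge\eta$ is NP-hard for two weightings of one PI formula. It is also NP-hard for a weighted PI formula against a single conjunction of literals.*

One open equivalence entry in [1] concerns two different circuits, and a separate reduction settles it.

**Proposition 3.** *Deciding whether a PI formula and a d-DNNF define the same distribution is coNP-hard, even under uniform weights.*

The complexity table of [1] has nine unknown entries. Three concern closeness for DNNFs and follow from $\mathsf{Teq}$ together with [4]. Proposition 2 settles the four closeness entries that involve PI, and Proposition 3 settles a fifth entry. Only the equivalence of two weighted PI formulas remains.

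## 6 Conclusion and future work

Two weightings of one circuit can be compared at every scale if the circuit is a DNNF or has an exact counter. An approximate counter and a sampler do not suffice in general. Our results are theoretical: the polynomials have high degree, and we have not implemented the algorithms.

Two questions remain. Since PI is canonical, the last entry of the table in [1] is a question about a shared circuit: is a given product of literal weights constant on the models of a PI formula? It would also be interesting to know which other families with approximate counters admit a relative test. Perfect matchings of bipartite graphs are a natural first case.

## A Deferred proofs

### A.1 Proof of Corollary 1

We use a standard integral representation of divergences (compare [20]). Let $\Phi$ be twice continuously differentiable on $(0,\infty)$. Taylor's formula gives
$$\Phi(r)-\Phi(c^*)-\Phi'(c^*)(r-c^*)=\int_0^{c^*}\Phi''(c)(c-r)_+\,dc+\int_{c^*}^\infty\Phi''(c)(r-c)_+\,dc.$$
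Substitute $r=\rho(\sigma)$, multiply by $\mathtt w_1(\sigma)$, and sum over $R_\varphi$. The linear term vanishes, and Lemma 3 yields
$$\sum_\sigma\mathtt w_1(\sigma)\Phi(\rho(\sigma))-Z_1\Phi(c^*)=\int_0^\infty\Phi''(c)E(c)\,dc.$$
The choices $\Phi(r)=r\ln r$, $r^2$ and $-\sqrt r$ give
$$\mathrm{KL}(P_2\|P_1)=\frac1{Z_2}\int_0^\infty\frac{E(c)}c\,dc,\qquad\chi^2(P_2\|P_1)=\frac{2Z_1}{Z_2^2}\int_0^\infty E(c)\,dc,$$
$$1-\sum_\sigma\sqrt{P_1(\sigma)P_2(\sigma)}=\frac1{4\sqrt{Z_1Z_2}}\int_0^\infty\frac{E(c)}{c^{3/2}}\,dc.$$

When both calls to $\mathsf{Tail}$ succeed, $\min\{\hat F,\hat G\}$, $L(\infty)$ and $\hat G(0)$ lie between $1-\xi$ and $1$ times $E$, $Z_1$ and $Z_2$, respectively. The integrands are nonnegative, so substituting these quantities causes relative error $O(\xi)$.

The function $\min\{\hat F,\hat G\}$ is piecewise linear with rational data of polynomial length, and it vanishes near $0$ and near $\infty$. Each integral thus has an elementary closed form and is either zero or at least $2^{-\mathrm{poly}}$. It can be evaluated to relative error $\xi$ in polynomial time. ∎

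### A.2 Proof of Lemma 4

The case $y=0$ is immediate, so assume by symmetry that $2^{-b}\le y\le b$. The characteristic function of the Cauchy distribution gives
$$1-e^{-y/2}=\int_0^\infty(1-\cos ty)\,\kappa(t)\,dt.$$
We use $\kappa(t)\le1/(\pi t^2)$ and bound three errors.

- On $(0,t_0)$, we have $1-\cos ty\le t^2y^2/2$. The omitted integral is at most $t_0y^2\le\theta y$.
- On $(t_J,\infty)$, the omitted integral is at most $2/(\pi t_J)\le\theta2^{-b}\le\theta y$.
- For $t\in[t_j,t_{j+1}]$, we have $t-t_j\le\theta^2t$. Since $|\sin z|\le|z|$, it follows that $|\cos ty-\cos t_jy|\le\min\{2,\theta^2t^2y^2\}$. The total error on these intervals is at most
$$\frac1\pi\int_0^\infty\min\{2t^{-2},\theta^2y^2\}\,dt=\frac{2\sqrt2}\pi\,\theta y\le\theta y.$$

The errors add up to at most $3\theta y=\frac\xi2\cdot\frac y{b+2}$. Finally, $1-e^{-y/2}\ge y/(y+2)\ge y/(b+2)$. ∎

### A.3 Proofs for Section 5

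*Proof of Proposition 1.* Binary search with the test estimates distances to any inverse-polynomial additive error.

Let $\tau$ be a partial assignment that extends to a model. Multiply the odds of each literal of $\tau$ by $\Lambda\ge1$. The models extending $\tau$ had total weight at least $2^{-b}$, and they gain a factor of at least $\Lambda$ over every other model. The new distribution is therefore within $2^b/\Lambda$ of $P=P(\varphi,\mathtt w)$ conditioned on $\tau$. We can thus simulate conditioning, with exponentially small error, by weights of polynomial length.

Let $\ell$ be a literal of the known model. The distance between $P$ and $P(\cdot\mid\ell)$ is $1-P(\ell)$. Hence we can estimate the marginal of every variable under any weights. Applying this to the modified weights above, we can also estimate conditional marginals.

We finish with the usual self-reduction [21]. Fix the variables one at a time, estimating each conditional marginal to error $\xi/(20n)$ and choosing a value whose estimate is at least $1/2$. This produces a model $\sigma$. The product of the estimates approximates $P(\sigma)$ to relative error $\xi$, and $\mathtt w(\varphi)=\mathtt w(\sigma)/P(\sigma)$. ∎

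*Proof of Proposition 2.* We encode independent sets, as in the classical hardness results for approximate counting [22]. Take a graph on $m$ vertices and an integer $1\le k\le m$. Add a vertex $z$ adjacent to all the others. Let $\varphi$ contain the clause $\neg x\vee\neg x'$ for each edge $xx'$. No two clauses resolve or subsume each other, so $\varphi$ is in PI. Its models are $\{z\}$ and the independent sets of the original graph.

In $\mathtt w_1$, give $z$ odds $4^m$ and the other vertices odds $1$. Then $P_1(\{z\})\ge1-2^{-m}$. In $\mathtt w_2$, give the original vertices odds $\lambda=16^m$ and give $z$ odds $4^m\lambda^{k-1}$.

If the original graph has no independent set of size $k$, then $P_2(\{z\})\ge1-2^{-m}$, so $d\le2^{-m}$. Otherwise $P_2(\{z\})\le4^{-m}$, so $d\ge1-2^{1-m}$.

Both bounds still hold if $P_1$ is replaced by the point mass on $\{z\}$. This distribution is defined by a conjunction of literals, which belongs to each of PI, DNNF, SDNNF and d-DNNF. ∎

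*Proof of Proposition 3.* We combine OBDDs in different orders by a deterministic disjunction, a device used by Jha and Suciu [23] to compile database queries.

Let $\psi$ be a nonempty 3-CNF. For each occurrence $o$ of a variable, introduce variables $p_o$ and $q_o$. Define three formulas:

- $A_1$ says that $p_o=p_{o'}$ whenever $o$ and $o'$ are occurrences of the same variable.
- $A_2$ says that $p_o=q_o$ for every $o$.
- $A_3$ is $\psi$ with each occurrence $o$ replaced by $q_o$.

The conjunction $A_1\wedge A_2\wedge A_3$ is satisfiable exactly when $\psi$ is.

The prime implicates of $A_1$ and $A_2$ are the binary clauses expressing their equalities. Those of $A_3$ are its own clauses, which have disjoint variables. A non-tautological clause is implied by $A_1\vee A_2\vee A_3$ exactly when it contains a prime implicate of each $A_i$. The PI form $\varphi_1$ of this disjunction therefore consists of the minimal non-tautological unions of three such clauses. It can be computed in polynomial time.

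Any two of the $A_i$ have constant-width OBDDs in a common order:

- For $A_1,A_2$, group the pairs $(p_o,q_o)$ by original variable.
- For $A_2,A_3$, group the pairs by clause.
- For $A_3,A_1$, list the $p_o$ by original variable and then the $q_o$ by clause.

Hence each disjunct of
$$\varphi_2=(A_1\wedge\neg A_2)\vee(A_2\wedge\neg A_3)\vee(A_3\wedge\neg A_1)$$
has a linear-size OBDD. The disjuncts are mutually exclusive, so $\varphi_2$ is a d-DNNF.

The circuit $\varphi_2$ holds exactly when some but not all of the $A_i$ hold. Both circuits are satisfied by setting every $p_o=0$ and every $q_o=1$. Their model sets differ by exactly the models of $A_1\wedge A_2\wedge A_3$. Under uniform weights, they therefore define the same distribution if and only if $\psi$ is unsatisfiable. ∎
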